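# The cost of an unknown condition number for variable step-size linear multistep methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's accelerated gradient method for convex functions (NAG-c) is a variable step-size linear multistep method (VLM) whose coefficients do not involve the condition number $\kappa$. Nozawa, Sato and Matsuo retuned these coefficients for ill-conditioned problems, still without using $\kappa$. We ask how fast a method with coefficients fixed in advance can converge for all $\kappa$ simultaneously. First, we characterize the attainable complexity bounds up to an absolute constant, and show that NAG-c with prescribed restarts attains each of them on all smooth strongly convex functions. For example, the error $O(e^{-\omega(n/\sqrt\kappa)})$ is attainable if and only if $\int_1^\infty\omega(x)x^{-2}dx<\infty$. Next, for quadratics with $\kappa\le K$, we compute exactly the least slowdown relative to a method that knows $\kappa$. It equals $(\log 16K+2)/\pi+o(1)$ and is attained in the two-step family of Nozawa, Sato and Matsuo. Finally, we prove that no post-processing of the iterates restores the optimal complexity on smooth strongly convex functions, although post-processing does so on quadratics.

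## 1. Introduction

We consider discretizations of the gradient flow
$$\dot x(t)=-\nabla f(x(t)),\qquad x(0)=x_0,$$
as methods for minimizing an $L$-smooth convex function $f\colon\mathbb R^d\to\mathbb R$ with minimizer $x^*$ and minimum $f^*$. If $f$ is $(L/\kappa)$-strongly convex and $\kappa$ is known, the error can be reduced by a factor $e^{-\ell}$ in $O(\sqrt\kappa\,\ell)$ steps, and this order is optimal [11]. Scieur et al. [14] interpreted Nesterov's method for this case as a linear multistep method.

Nozawa, Sato and Matsuo [12] interpreted NAG-c as a two-step VLM with linearly growing step sizes. They then sought a VLM that damps all eigenvalue components quickly. Their minimax problem degenerates at the eigenvalue zero, so they restricted it to an interval whose moving endpoint is borrowed from NAG-c. They left open whether dropping such restrictions gives a better method. Since the resulting method is meant for every $\kappa$, its performance is a function of $\kappa$. This raises the question of which functions can occur.

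Several earlier results bear on this question. Methods that adapt to observed values achieve the order $\sqrt\kappa\,\ell$ without knowing $\kappa$ [1, 9]. Methods with fixed coefficients were studied in [2, 3], and [2] states a lower bound of order $\kappa\ell$ when $\kappa$ is not given. That bound comes from a comparison with gradient descent at a value of $\kappa$ that need not be large, so it does not govern the limit $\kappa\to\infty$. Indeed, Fercoq and Qu [5] obtained $O(\sqrt\kappa\,\ell\log(\kappa\ell))$ with restart times fixed in advance, using a schedule related to [10]. Roulet and d'Aspremont [13] run a grid of schedules and keep the best result, at a polylogarithmic cost. To our knowledge, it has not been determined which of these logarithms are necessary.

We normalize $L=1$. Let $\mathcal F_\kappa$ be the class of $1$-smooth, $(1/\kappa)$-strongly convex functions in all finite dimensions, and write $\log^+=\max\{\log,0\}$.

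Our results are the following.

(i) We characterize the attainable complexity bounds, and prove that restarted NAG-c matches any method with fixed coefficients, up to a constant factor, for all $\kappa$ and $\ell$ at once (Section 3). In particular, for each $\delta>0$, one schedule needs only
$$O\Big(\sqrt\kappa\,\ell\,\min\big\{\log(\kappa\ell),\ (\log\kappa)^{1+\delta},\ (\log2\ell)^{1+\delta}\big\}\Big)\tag{1}$$
steps for all $\kappa\ge2$ and $\ell\ge1$. This improves on [5]. The first entry cannot be replaced by $o(\log(\kappa\ell))$, and $\delta=0$ is impossible in either of the others.

(ii) We find the best distribution of the moving endpoint in the method of [12], and prove that it is exactly optimal on quadratics among methods with any number of steps (Section 4).

(iii) We prove that an unbounded loss remains even if the output is an arbitrary function of all observed data and of $\kappa$ (Section 5).

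## 2. Prescribed VLMs

### 2.1. Definitions

An explicit $k$-step VLM for the gradient flow is a recurrence
$$x_{n+k}+\sum_{j=0}^{k-1}\alpha_{j,n}x_{n+j}=-h_{n+k-1}\sum_{j=0}^{k-1}\beta_{j,n}\nabla f(x_{n+j}).$$
It is consistent of order $0$ if $1+\sum_j\alpha_{j,n}=0$. When such a VLM has step sizes chosen in advance and is started by explicit steps, it belongs to the following class.

**Definition 2.1.** A *prescribed method* is an iteration
$$x_n=x_0-\sum_{k<n}\gamma_{n,k}\nabla f(x_k)\qquad(n\ge1)$$
with real coefficients $\gamma_{n,k}$ that depend neither on $f$ nor on $x_0$.

On Dahlquist's test equation $\dot x=-\lambda x$, a prescribed method gives $x_n=P_n(\lambda)x_0$, where $\deg P_n\le n$ and $P_n(0)=1$. Its worst-case errors on $\mathcal F_\kappa$ and on the quadratics in $\mathcal F_\kappa$ are
$$E_n(\kappa)=\sup_{f\in\mathcal F_\kappa,\ x_0\ne x^*}\sqrt{\frac{f(x_n)-f^*}{f(x_0)-f^*}},\qquad Q_n(\kappa)=\max_{1/\kappa\le\lambda\le1}|P_n(\lambda)|.$$
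Let $N(\kappa,\ell)$ be the least integer such that $E_n(\kappa)\le e^{-\ell}$ for all $n\ge N(\kappa,\ell)$, or $\infty$ if there is none. Define $N_Q$ in the same way from $Q_n$. Then $N_Q\le N$.

### 2.2. A sum rule

It is convenient to write $\kappa=1+s^2$. The optimal asymptotic rate on quadratics when $\kappa$ is known is the Chebyshev rate
$$g(s)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}=2\operatorname{arsinh}\frac1s=\int_s^\infty\frac{2\,dx}{x\sqrt{1+x^2}}.$$
For a polynomial $P$ and a function $F$, put
$$G_P(s)=\log^+\frac1{\max_{1/(1+s^2)\le\lambda\le1}|P(\lambda)|},$$
$$\langle F\rangle_S=\frac2\pi\int_0^{\pi/2}F(S\sin\theta)\,d\theta=\frac2\pi\int_0^S\frac{F(s)\,ds}{\sqrt{S^2-s^2}}.$$

The next proposition belongs to the theory of fast decreasing polynomials of Ivanov and Totik [7, 16], and we claim no novelty for it. We give a proof because we need it without assuming a bound on $P$ over all of $[0,1]$.

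**Proposition 2.2.** *Let $\deg P\le n$ and $P(0)=1$. If $G_P(S)>0$, then*
$$\langle G_P\rangle_S\le n\,g(S).\tag{2}$$
*Moreover,*
$$\int_0^\infty G_P(s)\,ds\le\pi n.\tag{3}$$

*Proof.* Since $P(0)=1$, the expression $(1+s^2)^nP(1/(1+s^2))$ is a monic polynomial of degree $n$ in $s^2$. Write it as $\prod_{j=1}^n(s^2-\zeta_j)$.

Every $\zeta\in\mathbb C$ has the form $\frac{S^2}4(2-\xi-\xi^{-1})$ with $|\xi|\ge1$. For $s=S\sin\theta$,
$$s^2-\zeta=\tfrac{S^2}4\,\xi\,(1-e^{2i\theta}/\xi)(1-e^{-2i\theta}/\xi).$$
The mean value property gives $\langle\log|s^2-\zeta|\rangle_S=\log(S^2|\xi|/4)$. For $\zeta=-1$ we have $\xi=e^{g(S)}$. Therefore
$$\big\langle-\log|P(1/(1+s^2))|\big\rangle_S=n\,g(S)-\sum_j\log|\xi_j|\le n\,g(S).$$
If $G_P(S)>0$, then $0<G_P(s)\le-\log|P(1/(1+s^2))|$ for $s\le S$. This proves (2).

For such $S$, we obtain $\int_0^SG_P\le\frac{\pi S}2\langle G_P\rangle_S\le\pi n$, because $g(S)\le2/S$. Since $G_P$ is nonincreasing, taking the supremum over these $S$ proves (3). ∎

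## 3. Optimality of restarted NAG-c among prescribed methods

For quadratics and a fixed $n$, polynomials with a given decay are constructed in [7]. We show that, up to a constant, (3) is also the only obstruction for a two-step VLM that must work at every $n$ and on nonquadratic functions.

### 3.1. Prescribed restarts

A *run of length $m$* of NAG-c starts from $y_0=x_0$ and computes
$$y_{k+1}=x_k-\nabla f(x_k),\qquad x_{k+1}=y_{k+1}+b_k(y_{k+1}-y_k)\qqu(0\le k<m),\tag{4}$$
where $b_k=k/(k+3)$ for $k<m-1$ and $b_{m-1}=0$. A *schedule* is a fixed sequence of runs, each starting where the previous one ends. Eliminating $y_k$ gives a two-step VLM that is consistent of order $1$ for the step sizes $h_k=1+b_kh_{k-1}$. These grow as $(k+4)/4$ within a run and then drop to $1$.

By Lemma A.1, every run satisfies
$$f(x_k)\le f(x_0)\ \ (k\le m),\qquad\|x_m-x^*\|\le\|x_0-x^*\|,\qquad f(x_m)-f^*\le\frac{2\|x_0-x^*\|^2}{(m+1)^2}.\tag{5}$$
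On $\mathcal F_\kappa$ we have $\|x_0-x^*\|^2\le2\kappa(f(x_0)-f^*)$. Thus a run of length at least $\lfloor2e\sqrt\kappa\rfloor$ multiplies $f-f^*$ by at most $e^{-2}$.

### 3.2. Attainable complexity bounds

A *target* is a function $T(\kappa,\ell)\in(0,\infty]$ of $\kappa\ge2$ and $\ell\in\{1,2,\dots\}$ that is nondecreasing in $\ell$ and not identically infinite. It is *attainable* if some prescribed method has $N\le cT$ for a constant $c$. With $\sup\emptyset=0$, define
$$\sigma_\ell(t)=\sup\{\sqrt\kappa:\ \kappa\ge2,\ T(\kappa,\ell)\le t\},\qquad\Lambda(T)=\sup_{t>0}\frac1t\sum_{\ell\ge1}\sigma_\ell(t).$$
Directly from the definition,
$$\Lambda(cT)=\Lambda(T)/c,\qquad\Lambda(\min\{T,T'\})\le\Lambda(T)+\Lambda(T').\tag{6}$$

**Theorem 3.1.** *A target $T$ is attainable if and only if $\Lambda(T)<\infty$. More precisely:*

*(a) If a prescribed method has $N_Q\le T$, then $\Lambda(T)\le\sqrt2\,\pi$.*

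*(b) If $\Lambda(T)<\infty$, then some schedule has $N\le26\,\Lambda(T)\,T$. The same schedule satisfies $f(x_n)-f^*\le1352\,\|x_0-x^*\|^2/n^2$ for every $1$-smooth convex $f$ with a minimizer.*

*Proof.* (a) Let $n=\lfloor t\rfloor$. If $T(\kappa,\ell)\le t$, then $G_{P_n}(s)\ge\ell$ for $s\le\sqrt{\kappa-1}$. Since $\kappa-1\ge\kappa/2$, the set $\{G_{P_n}\ge\ell\}$ has length at least $\sigma_\ell(t)/\sqrt2$. Summing over $\ell$ and using (3) gives $\sum_\ell\sigma_\ell(t)\le\sqrt2\,\pi t$.

(b) By (6), we may assume $\Lambda(T)=1$. Then $T\ge\sqrt2$. For each $t$, only finitely many $\sigma_\ell(t)$ are nonzero, because each nonzero one is at least $\sqrt2$.

The schedule consists of epochs $i=0,1,\dots$. Epoch $i$ contains one run of length $2^i$, and one run of length $\lfloor2e\,\sigma_j(2^i)\rfloor$ for each $j$ with $\sigma_j(2^i)>0$. Its length is at most $(1+2e)2^i$, so it ends before step $13\cdot2^i$.

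Suppose that $T(\kappa,\ell)<\infty$, and choose $i$ with $T(\kappa,\ell)\le2^i<2T(\kappa,\ell)$. Then $\sigma_j(2^i)\ge\sqrt\kappa$ for $j=1,\dots,\ell$. On $\mathcal F_\kappa$, each of the corresponding $\ell$ runs multiplies $f-f^*$ by at most $e^{-2}$. By (5), no run ever takes $f$ above its starting value. Hence $N(\kappa,\ell)\le13\cdot2^i\le26\,T(\kappa,\ell)$.

For the last assertion, let $i$ be the last epoch completed by step $n\ge1$. It exists because epoch $0$ has length $1$. Then $n<26\cdot2^i$, and (5) gives $f(x_n)-f^*\le2\cdot4^{-i}\|x_0-x^*\|^2$. ∎

Taking $T=N_Q$ yields the following optimality property. It requires no assumption on the number of steps or the stability of the competing method.

**Corollary 3.2.** *For every prescribed method, there is a schedule whose complexity on $\mathcal F_\kappa$ is at most $116$ times that method's complexity on quadratics, simultaneously for all $\kappa\ge2$ and all integers $\ell\ge1$.*

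We next evaluate $\Lambda$ for the usual forms of a complexity bound. The condition in (c) is the one in Ingham's theorem on Fourier transforms [6].

**Corollary 3.3.** *Let $\psi\colon[1,\infty)\to(0,\infty)$ be continuous, strictly increasing and unbounded. Let $\omega$ be an increasing bijection of $[0,\infty)$.*

*(a) Each of the targets $\sqrt\kappa\,\psi(\ell)$ and $\psi(\sqrt\kappa)\,\ell$ is attainable if and only if $\int_1^\infty dx/\psi(x)<\infty$.*

*(b) The target $\psi(\sqrt\kappa\,\ell)$ is attainable if and only if $\liminf_{x\to\infty}\psi(x)/(x\log x)>0$.*

*(c) Some prescribed method satisfies $E_n(\kappa)\le c\,e^{-\omega(n/\sqrt\kappa)}$ for a constant $c$, all $n$ and all $\kappa\ge2$ if and only if $\int_1^\infty\omega(x)x^{-2}dx<\infty$.*

*Proof.* (a) For the first target, $\sigma_\ell(t)$ equals $t/\psi(\ell)$ when this is at least $\sqrt2$, and is zero otherwise. Hence $\Lambda=\sum_\ell1/\psi(\ell)$. For the second target,
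$$\sum_\ell\sigma_\ell(t)=\int_0^\infty\#\{\ell:\sigma_\ell(t)>x\}\,dx=\int_0^\infty\Big\lfloor\frac t{\psi(\max\{x,\sqrt2\})}\Big\rfloor dx.$$
Dividing by $t$ and letting $t\to\infty$ gives $\Lambda=\int_0^\infty dx/\psi(\max\{x,\sqrt2\})$.

(b) For $t=\psi(X)$, we have $\sigma_\ell(t)=X/\ell$ if $\ell\le X/\sqrt2$, and $\sigma_\ell(t)=0$ otherwise. Thus
$$\Lambda=\sup_{X\ge\sqrt2}\frac X{\psi(X)}\sum_{\ell\le X/\sqrt2}\frac1\ell.$$

(c) For an integer $m\ge0$, let $T_m=\sqrt\kappa\,\omega^{-1}(\ell+m)$. As in (a), $\Lambda(T_m)$ is a tail of the series
$$\sum_{\ell\ge1}\frac1{\omega^{-1}(\ell)}=\int_0^\infty\frac{\lfloor\omega(x)\rfloor}{x^2}\,dx.$$
If the series converges, choose $m$ with $26\Lambda(T_m)\le1$. The resulting schedule has $N\le T_m$ and $E_n\le1$, so the bound holds with $c=e^{m+1}$. Conversely, the bound implies $N\le2T_m$ for large $m$, so the series converges. ∎

The bound (1) and its sharpness follow from (a), (b) and (6).

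## 4. The best two-step VLM for ill-conditioned quadratics

We now study the asymptotic rate $R(\kappa)=\liminf_{n\to\infty}-\frac1n\log Q_n(\kappa)$. For a general endpoint $\mu_n^*=-1/\kappa_n$, the minimax problem in [12, Appendix C] yields the heavy-ball recurrence
$$x_{n+1}=x_n+\rho_n^2(x_n-x_{n-1})-(1+\rho_n)^2\nabla f(x_n),\qquad\rho_n=\frac{\sqrt{\kappa_n}-1}{\sqrt{\kappa_n}+1},\tag{7}$$
which we start with $x_{-1}=x_0$. The choice in [12] is $\sqrt{\kappa_n}=(2n+3)/3$. We leave the sequence $\kappa_n\ge1$ free.

### 4.1. Rates on the test equation

Freeze $\kappa_n=1+a^2$ and put $\lambda=1/(1+s^2)$. The characteristic polynomial $z^2-(1+\rho^2-(1+\rho)^2\lambda)z+\rho^2$ has the roots
$$z_\pm=\left(\frac{s\sqrt{1+a^2}\pm\sqrt{s^2-a^2}}{(1+\sqrt{1+a^2})\sqrt{1+s^2}}\right)^2.$$
Let $r(a,s)=-\log\max|z_\pm|$. It equals $g(a)$ for $s\le a$ and tends to zero as $s\to\infty$. Differentiating in $s$ gives
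$$r(a,s)=\int_{\max\{a,s\}}^\infty\frac2{1+x^2}\sqrt{\frac{1+a^2}{x^2-a^2}}\;dx.\tag{8}$$

The next lemma justifies averaging these frozen rates. Similar averages appear for orthogonal polynomials with varying recurrence coefficients [8].

**Lemma 4.1.** *For every probability measure $p$ on $[0,S]$, there is a sequence $a_n\in[0,S]$ with limiting distribution $p$ such that (7), with $\kappa_n=1+a_n^2$, satisfies*
$$R(1+s^2)\ge\int r(a,s)\,dp(a)\qquad\text{for all }s>0.$$

*Proof.* Let epoch $i=1,2,\dots$ consist of $i$ blocks of length $i$. In its $j$th block, let $a_n$ be the $(j/i)$-quantile of $p$. The empirical distributions of $(a_n)$ converge weakly to $p$, and the first $n$ steps meet $O(n^{2/3})$ blocks.

Fix $s>0$ and let $\lambda\in[1/(1+s^2),1]$. Within a block, the companion matrix $M$ is constant and has norm at most $3$. By (8), its spectral radius is at most $e^{-r(a,s)}$. Schur triangularization gives $\|M^k\|\le4k\,e^{-(k-1)r(a,s)}$ for $k\ge1$. The function $r(\cdot,s)$ is continuous on $[0,S]$, hence bounded. Multiplying over the blocks, we obtain
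$$\log Q_n(1+s^2)\le-\sum_{k<n}r(a_k,s)+O(n^{2/3}\log n).$$
Dividing by $n$ proves the lemma. ∎

### 4.2. The exact slowdown

Let $\operatorname{AGM}$ denote the arithmetic-geometric mean. For $K>1$, define
$$C(K)=\frac1{\operatorname{artanh}K^{-1/2}}\int_0^{K^{-1/2}}\frac{du}{(1-u^2)\operatorname{AGM}(1,u)}.$$
The classical expansion $1/\operatorname{AGM}(1,u)=\frac2\pi\log\frac4u+O(u^2\log\frac1u)$ gives
$$C(K)=\frac{\log(16K)+2}\pi+O\Big(\frac{\log K}K\Big).$$
For example, $C(10^2)\approx3.0$ and $C(10^6)\approx5.9$.

**Theorem 4.2.** *Let $K>1$ and $C>0$. A prescribed method with*
$$R(\kappa)\ge\frac1C\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\qquad\text{for all }\kappa\in(1,K]\tag{9}$$
*exists if and only if $C\ge C(K)$. The value $C(K)$ is attained by (7), with a sequence $\kappa_n\in[1,K]$ for which the limiting fraction of steps with $\kappa_n\le\kappa$ is*
$$\frac1{C(K)\operatorname{AGM}(1,\kappa^{-1/2})}\qquad(1\le\kappa<K).$$

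*Proof.* Put $S=\sqrt{K-1}$ and $A(a)=1/\operatorname{AGM}(1,(1+a^2)^{-1/2})$. Under the substitution $u=(1+a^2)^{-1/2}$, we have $g(a)=2\operatorname{artanh}u$. Lemma A.2 therefore gives
$$\langle g\rangle_S=-\int_S^\infty A(a)g'(a)\,da=C(K)\,g(S).\tag{10}$$

Suppose that (9) holds. Then $G_{P_n}(S)>0$ for large $n$. By (2) and Fatou's lemma, $\langle g\rangle_S/C\le g(S)$. Hence $C\ge C(K)$.

For the converse, let $\nu=\delta_0+A'(a)\,da$, which is a positive measure on $[0,\infty)$. By (8), Fubini's theorem and Lemma A.2,
$$\int r(a,s)\,d\nu(a)=\int_s^\infty\frac2{1+x^2}\cdot\frac{\sqrt{1+x^2}}x\,dx=g(s).$$
Define $\nu_S$ by replacing the part of $\nu$ on $(S,\infty)$ with an atom at $S$ of mass $g(S)^{-1}\int_S^\infty gA'$. Since $r(a,s)=g(a)$ for $s\le S\le a$, we still have $\int r(a,s)\,d\nu_S(a)=g(s)$ for all $s\le S$.

Because $A(a)g(a)\to0$ as $a\to\infty$, integration by parts and (10) show that the total mass of $\nu_S$ is
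$$A(S)+\frac1{g(S)}\int_S^\infty gA'=C(K).$$
The construction of Lemma 4.1 with $p=\nu_S/C(K)$ gives (9) and the stated fractions. ∎

Thus a fraction $1/C(K)$ of the steps of this optimal method are plain gradient steps.

**Remark 4.3.** The order $\log K$ is also correct on all of $\mathcal F_\kappa$. For $K\ge2$, the target equal to $\sqrt\kappa\,\ell$ for $\kappa\le K$, and infinite otherwise, has $\Lambda\le1+\frac12\log K$. Theorem 3.1 then applies.

## 5. Beyond the last iterate

One may try to avoid these losses by returning the best iterate or by extrapolating. We now allow the output $\hat x$ to be any function of $\kappa$ and the data $(x_k,f(x_k),\nabla f(x_k))_{k<n}$. Only the points $x_k$ are generated by a prescribed method.

Define $\hat E_n(\kappa)\le1$ like $E_n(\kappa)$, with $\hat x$ in place of $x_n$, taking the infimum over all output rules. Put $\hat R(\kappa)=\liminf_{n\to\infty}-\frac1n\log\hat E_n(\kappa)$.

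On quadratics this freedom removes the loss completely. The first $n$ gradients of gradient descent span the Krylov space, so the Chebyshev iterate for any $\kappa$ can be formed afterwards. On $\mathcal F_\kappa$ the situation is different.

**Theorem 5.1.** *Every prescribed method satisfies*
$$\int_4^\infty\hat R(\kappa)^2\,d\kappa\le16\sqrt2\,\pi.$$
*In particular, no prescribed method, with any output rule, has complexity $O(\sqrt\kappa\,\ell)$, or even $O(\sqrt{\kappa\log\kappa}\;\ell)$, on all the classes $\mathcal F_\kappa$ with $\kappa\ge4$.*

### 5.1. Hiding a hard problem near the minimizer

We show that an accurate output forces many of the polynomials $P_k$ themselves to be small. To this end, we hide Nesterov's chain function [11] near the minimizer of a quadratic, where only accurate iterates can see it.

We use the interpolation theorem of Taylor, Hendrickx and Glineur [15]. Finitely many triples $(x_i,F_i,p_i)$ satisfy $F(x_i)=F_i$ and $\nabla F(x_i)=p_i$ for some convex $\frac12$-smooth function $F$ if and only if
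$$F_i-F_j-\langle p_j,x_i-x_j\rangle-\|p_i-p_j\|^2\ge0\qquad\text{for all }i,j.\tag{11}$$

**Lemma 5.2.** *Let $\kappa>4$, $n\ge1$ and $0<\delta\le1$. Let $D(\delta)$ be the number of $k<n$ with $\max_{2/\kappa\le\lambda\le1/2}|P_k(\lambda)|<\delta$. Then*
$$\hat E_n(\kappa)\ge\frac\delta{\kappa^{3/2}(n+1)^2}\exp\Big(-\sqrt{32/\kappa}\,\big(D(\delta)+1\big)\Big).$$

*Proof.* Put $\mu=1/\kappa$.

*Step 1: the quadratic.* For each $k<n$, let $\lambda_k$ maximize $|P_k|$ on $[2\mu,\frac12]$. Set
$$H=\operatorname{diag}(\lambda_0,\dots,\lambda_{n-1}),\qquad u_0=(1,\dots,1),\qquad u_k=P_k(H)u_0.$$
Then $\|u_k\|\ge|P_k(\lambda_k)|$.

Let $\Delta=\delta/(n+1)$. For some $q\in\{0,\dots,n\}$, the interval $(q\Delta,(q+1)\Delta)$ contains none of the $n$ numbers $\|u_k\|$. Call $k$ *inner* if $\|u_k\|\le q\Delta$, and *outer* otherwise. Let $m-1$ be the number of inner indices. Then $m\le D(\delta)+1\le n+1$.

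*Step 2: a bounded chain.* Let $\tau=\mu\Delta/\sqrt{n+1}$. Define an even function $\chi$ by $\chi(0)=0$ and
$$\chi'(t)=\frac t{16}\quad(0\le t\le\tau),\qquad\chi'(t)=\max\Big\{0,\ \frac\tau{16}-\frac\mu4(t-\tau)\Big\}\quad(t\ge\tau).$$
Then $-\mu/4\le\chi''\le1/16$ almost everywhere, and $0\le\chi\le\kappa\tau^2/64$.

For $v=(v^1,\dots,v^m)\in\mathbb R^m$, with the convention $v^0=\tau$, put
$$W(v)=\sum_{i=1}^m\chi(v^{i-1}-v^i),\qquad\varphi_{\rm out}(v)=\frac\mu2\|v\|^2,\qquad\varphi_{\rm in}=\varphi_{\rm out}+W.$$
The difference operator has norm at most $2$. Hence both $\varphi_{\rm in}$ and $\varphi_{\rm out}$ are convex and $\frac12$-smooth. Also $0\le W\le\mu\Delta^2/4$.

Define $\eta>0$ by $\cosh\eta=1+16\mu$, so that $\eta\le\sqrt{32\mu}$. Set
$$v_*^i=\tau\,\frac{\cosh((m+\frac12-i)\eta)}{\cosh((m+\frac12)\eta)}.$$
The differences $v_*^{i-1}-v_*^i$ lie in $[0,\tau]$, where $\chi$ is quadratic. Substitution gives
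$$2\mu v_*+\nabla W(v_*)=0,\qquad v_*^m\ge\tau e^{-m\eta}.\tag{12}$$

*Step 3: the trajectory.* Let $\varphi_k$ be $\varphi_{\rm in}$ or $\varphi_{\rm out}$ according to the type of $k$. Run the prescribed recurrence in $\mathbb R^n\times\mathbb R^m$ from $x_0=(u_0,0)$, supplying at $x_k=(u_k,v_k)$ the vector
$$\big(Hu_k,\ \mu v_k+\nabla\varphi_k(v_k)\big)\tag{13}$$
in place of the gradient. The first components are indeed the vectors $u_k$ of Step 1. Add one more inner index $*$, with $x_*=(u_*,v_*)$, $u_*=0$ and $\varphi_*=\varphi_{\rm in}$.

*Step 4: interpolation.* Let $F_i$ and $p_i$ be the value and gradient of $\frac\mu2\|u\|^2+\varphi_i(v)$ at $x_i$. The $u$-part of the left-hand side of (11) is
$$\big(\tfrac\mu2-\mu^2\big)\|u_i-u_j\|^2\ge\tfrac\mu4\|u_i-u_j\|^2.$$
The $v$-part is $h(v_i)-\|\nabla h(v_i)\|^2$, where
$$h(v)=\varphi_i(v)-\varphi_j(v_j)-\langle\nabla\varphi_j(v_j),v-v_j\rangle.$$
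Since $h$ is $\frac12$-smooth and $\varphi_j$ is convex, this part is at least $\inf h\ge\inf(\varphi_i-\varphi_j)$.

If $i$ and $j$ have the same type, both parts are nonnegative. Otherwise the $v$-part is at least $-\mu\Delta^2/4$, while $\|u_i-u_j\|\ge\Delta$. Thus (11) holds, and an interpolant $F$ exists.

The function
$$f(u,v)=\tfrac12\langle u,(H-\mu I)u\rangle+\tfrac\mu2\|v\|^2+F(u,v)$$
belongs to $\mathcal F_\kappa$. Its gradient at $x_k$ is (13), so the $x_k$ are the actual iterates for $f$. By (12), its minimizer is $x_*$.

*Step 5: two indistinguishable functions.* If $v$ is supported on its first $i$ coordinates, then $\nabla W(v)$ is supported on the first $i+1$. An inner step therefore enlarges the support by at most one coordinate, and an outer step does not enlarge it. There are only $m-1$ inner steps. Hence the coordinate $v^m$ of every $x_k$ and every $\nabla f(x_k)$ with $k<n$ vanishes.

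Consequently, $f$ and its reflection in this coordinate produce identical data. Their minimizers are $2v_*^m$ apart. For one of the two functions, the output therefore has objective gap at least $\frac\mu2\tau^2e^{-2m\eta}$. For both, the initial gap is at most $\frac12(n+m\tau^2)\le\frac12(n+1)$. Substituting $\tau=\mu\delta(n+1)^{-3/2}$ completes the proof. ∎

### 5.2. Proof of Theorem 5.1

Write $\kappa=4(1+s^2)$ and $\tilde P_k(\lambda)=P_k(\lambda/2)$. Then $D(e^{-t})$ counts the indices $k<n$ with $G_{\tilde P_k}(s)>t$. Put
$$B_n(s)=-\log\hat E_n(\kappa)-\log\big(\kappa^{3/2}(n+1)^2\big)-\sqrt{32/\kappa}.$$
Lemma 5.2 states that $D(e^{-t})\ge\sqrt{\kappa/32}\,(B_n(s)-t)$ for $t\ge0$. Since $\sqrt{\kappa/32}\ge s/\sqrt8$,
$$\sum_{k<n}G_{\tilde P_k}(s)=\int_0^\infty D(e^{-t})\,dt\ge\frac s{2\sqrt8}\max\{B_n(s),0\}^2.$$
By (3), the integral of the left-hand side over $s>0$ is at most $\pi n^2/2$. Dividing by $n^2$ and applying Fatou's lemma gives
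$$\int_0^\infty\hat R(\kappa)^2\,s\,ds\le\sqrt8\,\pi.$$
As $d\kappa=8s\,ds$, this is the claimed inequality.

Finally, a complexity $O(\sqrt{\kappa\log\kappa}\,\ell)$ would give $\hat R(\kappa)^2\ge c/(\kappa\log\kappa)$ for some $c>0$. This function is not integrable on $(4,\infty)$. ∎

## 6. Conclusions and future work

We determined, up to an absolute constant, which complexity bounds a method with prescribed coefficients can attain for all condition numbers at once. Each is attained by NAG-c, viewed as a two-step VLM whose linearly growing step sizes are reset at fixed times. On quadratics, the family of [12] contains an exactly optimal method once its moving endpoint is freed. By Theorem 5.1, reaching the order $\sqrt\kappa\,\ell$ on $\mathcal F_\kappa$ without knowing $\kappa$ requires the observed data to influence the coefficients, and not only the output.

Two questions remain open. The first is the exact analogue of $C(K)$ for nonquadratic functions, for which we have determined only the order $\log K$. The second is the sharp form of Theorem 5.1. With arbitrary output rules, we exclude the overhead $\sqrt{\log\kappa}$ and attain $(\log\kappa)^{1+\delta}$, but we have not closed the gap between them.

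## References

1. T. Alamo, P. Krupa and D. Limon. Restart of accelerated first-order methods with linear convergence under a quadratic functional growth condition. *IEEE Trans. Automat. Control* 68, 2023.
2. Y. Arjevani. Limitations on variance-reduction and acceleration schemes for finite sum optimization. arXiv:1706.01686, 2017.
3. Y. Arjevani and O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. arXiv:1605.03529, 2016.
4. A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2, 2009.
5. O. Fercoq and Z. Qu. Restarting the accelerated coordinate descent method with a rough strong convexity estimate. *Comput. Optim. Appl.* 75, 2020.
6. A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.* 9, 1934.
7. K. G. Ivanov and V. Totik. Fast decreasing polynomials. *Constr. Approx.* 6, 1990.
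8. A. B. J. Kuijlaars and W. Van Assche. The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients. *J. Approx. Theory* 99, 1999.
9. G. Lan, Y. Ouyang and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.
10. M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.* 47, 1993.
11. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
12. R. Nozawa, S. Sato and T. Matsuo. A novel interpretation of Nesterov's acceleration via variable step-size linear multistep methods. arXiv:2404.10238, 2024.
13. V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. *SIAM J. Optim.* 30, 2020.
14. D. Scieur, V. Roulet, F. Bach and A. d'Aspremont. Integration methods and accelerated optimization algorithms. arXiv:1702.06751, 2017.
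15. A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161, 2017.
16. V. Totik. Fast decreasing polynomials via potentials. *J. Anal. Math.* 62, 1994.

## Appendix A. Technical lemmas

**Lemma A.1.** *For every $1$-smooth convex $f$ with minimizer $x^*$, a run (4) satisfies (5).*

*Proof.* Write $p_k=\nabla f(x_k)$ and
$$V_k=f(x_k)-\tfrac12\|p_k\|^2+\tfrac12\|x_k-p_k-y_k\|^2,$$
so that $V_0=f(x_0)$. Smoothness and convexity give
$$f(x_{k-1})\ge f(x_k)+\langle p_k,x_{k-1}-x_k\rangle+\tfrac12\|p_k-p_{k-1}\|^2.$$
Since $y_k=x_{k-1}-p_{k-1}$, this is equivalent to
$$f(x_{k-1})-\tfrac12\|p_{k-1}\|^2+\tfrac12\|x_k-y_k\|^2\ge f(x_k)+\tfrac12\|x_k-p_k-y_k\|^2.$$
The left-hand side is at most $V_{k-1}$, because $0\le b_{k-1}\le1$. The right-hand side is at least $\max\{f(x_k),V_k\}$. Hence $f(x_k)\le f(x_0)$.

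The other two bounds follow from the standard argument of [4]. Put $t_k=(k+1)/2$, $z_0=x_0$ and $z_k=y_{k-1}+t_k(y_k-y_{k-1})$. For $k<m$, we have $x_k=y_k+(z_k-y_k)/t_{k+1}$. Apply
$$f(y_{k+1})\le f(w)+\tfrac12\|x_k-w\|^2-\tfrac12\|y_{k+1}-w\|^2$$
at $w=y_k+(x^*-y_k)/t_{k+1}$. Using $t_1=1$ and $t_{k+1}^2-t_{k+1}\le t_k^2$, we obtain by induction
$$2t_k^2\big(f(y_k)-f^*\big)+\|z_k-x^*\|^2\le\|x_0-x^*\|^2\qquad(1\le k\le m).$$
Since $x_m=y_m$ is a convex combination of $z_1,\dots,z_m$, both bounds follow. ∎

**Lemma A.2.** *The function $A(a)=1/\operatorname{AGM}(1,(1+a^2)^{-1/2})$ is increasing, with $A(0)=1$. For $x,S>0$,*
$$\frac1x+\int_0^x\sqrt{\frac{1+a^2}{x^2-a^2}}\,A'(a)\,da=\frac{\sqrt{1+x^2}}x,\qquad\langle g\rangle_S=-\int_S^\infty A(a)g'(a)\,da.$$

*Proof.* Let $J=\sqrt{1+a^2\sin^2\theta}$. Gauss's formula for the arithmetic-geometric mean reads
$$A(a)=\frac2\pi\int_0^{\pi/2}\frac{\sqrt{1+a^2}}J\,d\theta.$$
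Differentiate in $a$, and integrate by parts using $\partial_\theta(\sin\theta/J)=\cos\theta/J^3$. This gives
$$\sqrt{1+a^2}\,A'(a)=\frac2\pi\int_0^{\pi/2}\frac{a\cos^2\theta}{J^3}d\theta=\frac2\pi\int_0^{\pi/2}\frac{a\sin^2\theta}Jd\theta=\frac2{\pi a}\int_0^a\frac{y^2\,dy}{\sqrt{1+y^2}\sqrt{a^2-y^2}},$$
which is positive for $a>0$. Since
$$\int_y^x\frac{da}{a\sqrt{(a^2-y^2)(x^2-a^2)}}=\frac\pi{2xy},$$
Fubini's theorem shows that the integral in the first identity equals
$$\frac1x\int_0^x\frac{y\,dy}{\sqrt{1+y^2}}=\frac{\sqrt{1+x^2}-1}x.$$

For the second identity, $\langle g\rangle_S\to0$ as $S\to\infty$ by dominated convergence, and
$$\frac d{dS}\langle g\rangle_S=-\frac4{\pi S}\int_0^{\pi/2}\frac{d\theta}{\sqrt{1+S^2\sin^2\theta}}=A(S)\,g'(S).\qquad∎$$
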